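# Linear Delay Confidence Set Enumeration for Losses Computed by Decomposable Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multi-label conformal predictor returns every labelset whose non-conformity loss is at most a calibrated threshold. Ledaguenel, Capelli and Lagniez enumerate these labelsets with delay $O(n\cdot m)$ when the loss on $n$ labels is described by a smooth decomposable circuit of size $m$. In this paper, we reduce the delay to $O(n+m^\delta)$, for any fixed $\delta>0$, after polynomial preprocessing. Every polynomial-size circuit therefore admits linear delay, the time needed to write a labelset. The algorithm uses polynomial space and enumerates the entire confidence set exactly, within this delay, with probability at least $1-2^{-n}$. The circuit need not be deterministic or structured, its weights are arbitrary reals, and its auxiliary variables need not be determined by the labels. We apply the result to semantic filtering, semantic conditioning and label interactions.

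## 1 INTRODUCTION

The scores of a neural classifier are often poor indicators of its confidence. **Conformal prediction** addresses this by returning a **confidence set**, which contains the ground truth with a prescribed probability [Papadopoulos et al., 2002]. With $n$ labels there are $2^n$ candidate labelsets, so the set has to be found without inspecting them all.

Ledaguenel et al. [2026] treat this task as an enumeration problem. They show that the flashlight method has delay $O(n^{p+1})$ whenever the loss can be minimized over the extensions of a partial instance in time $O(n^p)$. They obtain linear delay for unconstrained modular losses. When a circuit describes constraints or interactions, their algorithm may traverse it a linear number of times per output.

In this paper, we show that polynomial-size circuits admit linear delay too. Our main result, Theorem 1, gives the bounds of Table 1. We stop the flashlight search at subtrees containing polynomially many solutions and list each subtree as one batch. Within a batch, fast matrix multiplication removes duplicates from short descriptions of the labelsets, which are written in full only at the end.

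| Loss | Ledaguenel et al. [2026] | This paper |
|---|---|---|
| Min-sum circuit of size $O(n^p)$ | $O(n^{p+1})$, by Prop. 1 | $O(n)$ |
| Modular, filtered by an sDNNF $\kappa$ | $O(n\lvert\kappa\rvert)$, Cor. 4 | $O(n+\lvert\kappa\rvert^\delta)$ |
| Conditioned on an sd-DNNF $\kappa$ | $O(n\lvert\kappa\rvert)$, Prop. 5 | $O(n+\lvert\kappa\rvert^\delta)$ |
| Weighted functional encoding $\kappa$ | $O(n\lvert\kappa\rvert)$, Cor. 7 | $O(n+\lvert\kappa\rvert^\delta)$ |

Table 1: Delay between two labelsets, for any fixed $\delta>0$.

The improvement is theoretical. Our algorithm is randomized, and it needs a preprocessing phase for each score vector, whose polynomial degree grows quickly as $\delta$ decreases. It also needs the circuit itself, whereas the flashlight method accepts any minimization routine.

**Outline** Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 derives the main theorem from two propositions, which are proved in Appendices A and B. Sections 5 and 6 give the applications, and Section 7 concludes.

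## 2 RELATED WORKS

Fast enumeration on circuits usually relies on determinism. Amarilli et al. [2017] obtain output-linear delay for structured deterministic DNNFs. Amarilli et al. [2024] study ranked enumeration. Their delay is independent of the circuit size in the deterministic case and at least linear in it otherwise. For DNF formulas with $m$ terms, Capelli and Strozecki [2021] obtain average delay $O(nm^{1-\log_3 2})$.

The closest algorithmic work is that of Bringmann et al. [2026]. They use rectangular matrix multiplication to enumerate projected tree queries with polynomial preprocessing and polylogarithmic delay. Their problem is unweighted, and one tree determines how the variables are split. Here, different gates may split the variables in unrelated ways. Our passage from batches to a delay bound follows the principle of their reduction from enumeration to listing.

Several other ideas come from earlier work. Rounding at quantiles was developed for knapsack counting by Gopalan et al. [2010] and Štefankovič et al. [2012]. Cutting a polynomial or circuit at a middle degree is used by Hyafil [1979] and Croot et al. [2017]. We recover sparse outputs by hashing, as in Pagh [2013] and Abboud et al. [2024], and isolate witnesses by sampling, as in Seidel [1995]. Sparse interpolation [Arnold et al., 2013] also lists the monomials of a circuit, at a cost that multiplies their number by the circuit size.

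## 3 PRELIMINARIES

Let $\mathbf Y=\{Y_1,\dots,Y_n\}$ and $\mathcal Y=\{0,1\}^n$. We identify an instance on a subset of $\mathbf Y$ with a vector of $\mathcal Y$ by padding it with zeros. A **prefix** $\pi$ fixes an initial segment of the variables. Its direct extensions are $\pi^{+0}$ and $\pi^{+1}$, and $\mathbf y\models\pi$ means that $\mathbf y$ extends it.

### 3.1 CONFIDENCE SET ENUMERATION

For a loss $\ell$, the problem $\mathtt{Enum}(\ell)$ takes scores $\mathbf a$ and a real threshold $\tau$. It asks for the elements of $\{\mathbf y\in\mathcal Y\mid \ell(\mathbf a,\mathbf y)\le\tau\}$, without repetition. The **delay** is the longest wait, after preprocessing, for the next output or for termination.

We use a RAM with logarithmic-size words and random bits. Real weights are only added and compared, at unit cost. We assume that $n$ exceeds a suitable constant, since exhaustive search handles the other cases.

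### 3.2 CIRCUITS

Write $\mathrm{var}(u)$ for the variables below a node $u$. A boolean circuit in negation normal form is an **sDNNF** if the children of each $\wedge$-node have disjoint variables and those of each $\vee$-node have the same variables. It is an **sd-DNNF** if, in addition, the children of each $\vee$-node have disjoint sets of models [Darwiche and Marquis, 2002].

**Definition 1** (Min-sum circuit)**.** *A min-sum circuit $\kappa$ is a rooted acyclic circuit whose leaves are functions of at most one variable, with values in $\mathbb R\cup\{+\infty\}$. Each internal node is either the sum of two children with disjoint variables or the minimum of two children with the same variables. The root has variables $\mathbf Y$ and value $\kappa(\mathbf y)$. The size is the number of nodes.*

To **condition** $\kappa$ on a prefix, we give the value $+\infty$ to the contradicting arguments of the leaves. The minimum of the result can be found in one bottom-up pass. For size $m$, the flashlight method thus has delay $O(nm)$.

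### 3.3 ALGORITHMIC TOOLS

We use the following known results.

**(T1)** For every $\eta>0$ there is an integer $\gamma\ge1$ with the following property. A matrix product with dimensions $p,p',p''$ in any order, where $p'\ge p$ and $p''\ge p^\gamma$, has a bilinear algorithm using $O(p'p''p^\eta)$ operations over any commutative ring of characteristic two. This follows by tiling from $\omega(\gamma,1,1)-\gamma\to1$ [Lotti and Romani, 1983]. Amanov et al. [2026, Theorem 1.2] give $\omega(\gamma,1,1)\le\gamma+1+1/(4\gamma)$ over every field.

**(T2)** Multiplication in $\mathbb F[t_1,\dots,t_d]/(t_1^2,\dots,t_d^2)$ takes $O(d^22^d)$ field operations. The transform $f\mapsto(\sum_{z\supseteq S}f(z))_S$ on subsets of $\{1,\dots,d\}$ and its inverse take $O(d2^d)$ operations [Björklund et al., 2007].

**(T3)** Let $U$ be a union of $k$ sets of known sizes, each supporting uniform sampling and membership tests. With $\mathrm{poly}(k,\log(1/\beta))$ such operations, one finds $Z$ satisfying $|U|\le Z\le2|U|$ with probability at least $1-\beta$ [Karp et al., 1989].

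**(T4)** The coefficients of a linear form given by a linear circuit can be computed in time proportional to the circuit size [Baur and Strassen, 1983].

We also use the Schwartz–Zippel lemma: a nonzero polynomial of degree $k$ vanishes at a uniform point over $\mathbb F$ with probability at most $k/|\mathbb F|$.

## 4 BATCHED FLASHLIGHT ENUMERATION

**Theorem 1.** *Fix $\delta\in(0,1]$. There is a randomized algorithm that takes a min-sum circuit $\kappa$ of size $m$ on $n$ variables and a threshold $\tau$, and has the following behavior with probability at least $1-2^{-n}$. After preprocessing in time $m^{O(1)}$, it enumerates exactly*
$$C=\{\mathbf y\in\mathcal Y\mid\kappa(\mathbf y)\le\tau\},$$
*without repetition, with delay $O(n+m^\delta)$ and space $m^{O(1)}$. In particular, circuits of size $O(n^p)$ admit delay $O(n)$, by taking $\delta=1/p$.*

The proof first replaces the threshold by a boolean circuit of the following form, then lists the models of that circuit.

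**Definition 2** (Factored circuit)**.** *A factored circuit $\Gamma$ is an sDNNF on $\mathbf Y$ whose root is a disjunction of **terms**. Each term is a conjunction of three nodes, called **factors**, and each factor comes with the list of its models. A **descriptor** consists of a term and an index into each of its three lists. We write $\#\Gamma$ for the number of models.*

A descriptor specifies a model in a constant number of words. One model may have descriptors in many terms.

**Proposition 2** (Rounding)**.** *Given $\kappa$, $\tau$ and a positive integer $L\le m^{O(1)}$, one can build a factored circuit $\Gamma$ of size at most $m^{11}$, whose lists have at most $3L$ entries, and assign a real cost to each entry, so that:*

1. *$\Gamma$ accepts at least $\min(|C|,L^2)$ elements of $C$, and $\#\Gamma\le2|C|$;*
2. *the total cost of any descriptor of $\mathbf y$ is at least $\kappa(\mathbf y)$;*
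3. *only $O(|C|/m)$ models have a descriptor of total cost above $\tau$.*

*The time is $O(Lm^{a})$ for an absolute constant $a$.*

**Proposition 3** (Listing)**.** *For every $\delta'>0$ there is a constant $c$ with the following property. Let $\Gamma$ be a factored circuit of size at most $M$, where $M\ge n$, with lists of at most $3L$ entries. Let $K\ge\max(\#\Gamma,M^c)$ be a given power of two, and suppose that $K,L\le M^{O(1)}$. There is a randomized trial that takes time*
$$O\big(K(n+M^{\delta'})+LM^c\big)$$
*and either reports failure or returns at most $K$ descriptors. It reports failure with probability at most $1/2$. It returns a list that misses some model with probability at most $2^{-4n}$.*

The constant $c$ does not depend on the exponents bounding $K$ and $L$. The two propositions are proved in Appendices A and B.

*Proof of Theorem 1.* Put $M=m^{11}$, $\delta'=\delta/11$ and $\Delta=n+m^\delta$. Take $c$ from Proposition 3, enlarged so that $O(LM^c)$ also covers Proposition 2 and (T3). Set $L=M^{c+2}$, and let $C_\pi$ be the set of elements of $C$ that extend $\pi$. We run Algorithm 1 from the empty prefix, using (T3) on the terms of $\Gamma$ with $\beta=2^{-4n}$.

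**Algorithm 1** Produce the confidence set in batches

```
function VISIT(π)
    Γ ← Proposition 2 applied to κ conditioned on π
    Z ← estimate of #Γ
    if Z ≥ L² then                               (π is heavy)
        VISIT(π+0); VISIT(π+1)
    else                                         (π is light)
        K ← least power of two ≥ max(Z, M^c)
        repeat the trial of Proposition 3 until it returns a list
        expand the descriptors and remove duplicates with a trie
        for each resulting labelset y do
            if its descriptor costs at most τ then produce y
            else if κ(y) ≤ τ then produce y
```

Condition on the estimates and suppose that they are all correct. This fixes the search tree. By item 1 of Proposition 2, a heavy prefix has $|C_\pi|\ge L^2/4$. A light prefix has $\#\Gamma<L^2$, so $|C_\pi|<L^2$ and $\Gamma$ accepts all of $C_\pi$. If no returned list misses a model, the algorithm therefore produces exactly $C$.

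By item 3, the direct evaluations of $\kappa$ at a light prefix cost $O(|C_\pi|)$ in total. With one trial, a light prefix costs $O(\Delta|C_\pi|+LM^{c+1})$, which is $O(L^2\Delta)$. A heavy prefix costs $O(LM^{c+1})$.

Cut the sequence of visits into **phases**, ending a phase after the visit that brings its production to at least $nL^2$ labelsets. A phase produces fewer than $(n+1)L^2$. At each depth, at most $4(n+1)$ heavy subtrees lie entirely within the phase. Every other heavy prefix that it meets lies on the search path at its start or end. Each light prefix other than the root has a heavy parent, so the phase visits $O(n^2)$ prefixes. Since $nM^{c+1}\le L$, its cost with one trial per light prefix is $O(nL^2\Delta)$.

The actual numbers of trials are dominated by independent geometric variables $G_i$ of parameter $1/2$. In suitable units of $O(L^2\Delta)$, the trials of a phase cost at most $\sum_iw_iG_i$, where $0\le w_i\le1$ and $\sum_iw_i=O(n)$. Jensen's inequality gives
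$$\mathbb E\exp\Big(\sum_iw_iG_i/2\Big)\le\prod_i\big(\mathbb E e^{G_i/2}\big)^{w_i}=e^{O(n)}.$$
By Markov's inequality, the phase costs $O(nL^2\Delta)$ except with probability $2^{-4n}$.

We run the first phase as preprocessing. We run each later phase while writing the labelsets of the previous one, at a rate of one every $O(\Delta)$ steps. Only two phases are stored at a time, so the space is polynomial.

There are at most $2^{n+1}$ prefixes and at most as many phases. The probability of a wrong estimate, an incomplete list or a slow phase is at most $2^{n+1}\cdot4\cdot2^{-4n}\le2^{-n}$. □

**Remark 1.** *The use of fast matrix multiplication appears necessary. In a graph on $N$ vertices, the $(k-1)$-tuples with a common neighbor, written in binary, are the models of an sDNNF of size $\tilde O(N^2)$. For $\delta=1/4$ and large fixed $k$, Theorem 1 lists them in time $\tilde O(N^{k-1/2})$. Under the Combinatorial $k$-Clique Hypothesis, no combinatorial algorithm does so [Bringmann et al., 2026, Theorem 3].*

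## 5 INFORMED CONFORMAL CLASSIFICATION

Let a boolean circuit $\kappa$ specify the valid labelsets. A **modular** loss has the form $\ell(\mathbf a,\mathbf y)=\sum_if_i(a_i,y_i)$. Its **filtered** version $\ell^\kappa$ agrees with $\ell$ on the models of $\kappa$ and is infinite elsewhere.

**Corollary 4.** *If $\kappa$ is an sDNNF and $\ell$ is modular, then $\mathtt{Enum}(\ell^\kappa)$ can be solved with delay $O(n+|\kappa|^\delta)$, with the preprocessing, space and probability guarantees of Theorem 1.*

*Proof.* Make the gates binary, and replace $\wedge,\vee,\top,\bot$ by $+,\min,0,+\infty$. Replace a literal on $Y_i$ by the function equal to $f_i(a_i,y_i)$ when the literal holds and to $+\infty$ otherwise. Add the costs of absent variables at the root. This min-sum circuit has size $O(n+|\kappa|)$ and computes $\ell^\kappa(\mathbf a,\cdot)$. □

The loss of **semantic conditioning** is the filtered binary cross-entropy plus $\log p(\kappa\mid\mathbf a)$. Here $p(\kappa\mid\mathbf a)>0$ is the probability that independent labels with marginals $\mathbf a$ satisfy $\kappa$.

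**Corollary 5.** *The same bounds hold for semantic conditioning on an sd-DNNF.*

*Proof.* As in Ledaguenel et al. [2026], compute $p(\kappa\mid\mathbf a)$ with one pass of real arithmetic and subtract its logarithm from the threshold. Then apply Corollary 4. □

## 6 WEIGHTED ENCODINGS

Let $\kappa(\mathbf Y,\mathbf Z)$ be an sDNNF containing auxiliary variables $\mathbf Z$, and let $\nu$ assign real weights to their literals. Consider the loss
$$\ell(\mathbf a,\mathbf y)=\sum_if_i(a_i,y_i)+\min_{\mathbf z:\ \mathbf{yz}\models\kappa}\ \sum_{l:\ \mathbf z\models l}\nu(l).$$
Weighted functional encodings are the case in which each $\mathbf y$ has exactly one such $\mathbf z$.

**Corollary 6.** *For every such loss, $\mathtt{Enum}(\ell)$ can be solved with delay $O(n+|\kappa|^\delta)$ and the other guarantees of Theorem 1.*

*Proof.* Proceed as in Corollary 4, replacing each auxiliary literal $l$ by the constant $\nu(l)$. By induction, using smoothness and decomposability, each node computes the minimum cost over its auxiliary variables. □

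For dense pairwise interactions $\mu$, Ledaguenel et al. [2026, Propositions 9 and 10] build an encoding of size $O(n^2|F^{1-\mu}|)$ from an sDNNF $F^{1-\mu}$. Their delay is $O(n^3|F^{1-\mu}|)$. Corollary 6, applied with $\delta/4$, reduces it to $O(n+|F^{1-\mu}|^\delta)$.

## 7 CONCLUSION

After polynomial preprocessing, losses computed by polynomial-size min-sum circuits admit the same linear delay as unconstrained modular losses. We leave open whether the algorithm can be derandomized, and whether the term $m^\delta$ can be removed when $m$ is superpolynomial in $n$ while keeping the preprocessing polynomial.

## A PROOF OF PROPOSITION 2

An instance $\mathbf y$ with finite value at a node $u$ has **key** $k_u(\mathbf y)=(u(\mathbf y),\mathbf y)$ in the lexicographically ordered group $\mathbb R\times\mathbb Z^n$. Other instances have key $+\infty$. Keys obey the same min and sum rules as values, and the finite keys at a node are distinct. The **rank** of an instance is its position in this order. When we evaluate or rank a labelset at $u$, we mean its restriction to $\mathrm{var}(u)$.

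The children **used** by an instance are both children of a sum node, or one child attaining the minimum at a min node. The rank at a used child is at most the rank at its parent, because distinct better instances of the child give distinct better instances of the parent.

### A.1 THREE SHORT LISTS SUFFICE

For each node $u$ with variables, add a **context node** $\bar u$ on $\mathbf Y\setminus\mathrm{var}(u)$. The context of the root is $0$. Otherwise $\bar u$ is a minimum over the parents $v$ of $u$. A min parent contributes $\bar v$, and a parent $v=u+u'$ contributes $\bar v+u'$. The extended circuit is smooth and decomposable and has $m'=O(m)$ nodes. Downward induction gives $\bar u+u\ge\kappa$.

Consider the following $O(m)$ **triples**: $(\kappa,0,0)$; $(\bar u,u_1,u_2)$ for each $u=u_1+u_2$; and $(\bar u,u_i,0)$ for each child $u_i$ of a min node $u$. The sum of each triple is at least $\kappa$.

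**Lemma 7.** *If $\mathbf y$ has rank at most $L^2$ at the root, then some triple sums to $\kappa(\mathbf y)$ and ranks $\mathbf y$ at most $L$ at each of its three nodes.*

*Proof.* If the rank at the root is at most $L$, take the first triple. Otherwise, start at the root and move to a used child of rank greater than $L$ as long as one exists. Each move preserves $\bar u(\mathbf y)+u(\mathbf y)=\kappa(\mathbf y)$. At the final node $u$, the used children have rank at most $L$.

Combine any instances of $\bar u$ and $u$ whose keys are at most those of $\mathbf y$. The resulting labelset has root key at most that of $\mathbf y$. Hence the product of the ranks at $\bar u$ and $u$ is at most $L^2$, and the rank at $\bar u$ is less than $L$. □

### A.2 ROUNDING THE KEYS

Put $\zeta=m^{-3}$ and $r_i=\lceil(1+\zeta)^i\rceil$ for $i\ge0$. Process the $m'$ nodes in topological order.

1. Compute $k_u^\circ$ from the rounded keys of the children. At a leaf, let $k_u^\circ=k_u$.
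2. If more than $3L$ instances have finite $k_u^\circ$, keep only those strictly below the $(3L+1)$-th smallest value, counted with multiplicity. Give the others key $+\infty$.
3. Sort the kept instances. The values at positions $r_0,r_1,\dots$ form the **grid** of $u$. Round each kept value down to the grid, obtaining $\tilde k_u$.

Only the first $3L+1$ values are needed. They are found by merging at a min node and with a heap at a sum node. For a triple $v$, let $k_v$ and $k_v^\circ$ be the sums of its three true and rounded keys, respectively.

**Lemma 8.** *Let $v$ be a node or a triple, and let $\Theta$ be an initial segment of the ordered group. Then*
$$\#\{\mathbf y\mid k_v^\circ(\mathbf y)\in\Theta,\ k_v(\mathbf y)\notin\Theta\}\le2m'\zeta\cdot\#\{\mathbf y\mid k_v(\mathbf y)\in\Theta\}.$$

*Proof.* Step 3 multiplies the number of instances of $u$ in any initial segment by at most $1+\zeta$. Indeed, if $r_i$ is the last grid position in the segment, this number is at least $r_i$ before rounding and at most $r_{i+1}-1\le(1+\zeta)r_i$ afterwards.

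Now apply steps 2 and 3 to the nodes below $v$ one at a time, letting unprocessed nodes compute exact sums and minima. Nodes without variables never change. For any other node $u$ with current function $k$, decomposability shows by induction that the current function at $v$ has the form
$$\mathbf{xz}\mapsto\min\big(\alpha(\mathbf{xz}),\ \beta(\mathbf x)+k(\mathbf z)\big).$$
Here $\mathbf z$ is the part on $\mathrm{var}(u)$, and $\alpha,\beta$ do not depend on $k$.

Step 2 moves no instance of $v$ into $\Theta$. Apply the first paragraph to $\Theta-\beta(\mathbf x)$ for each $\mathbf x$. It shows that step 3 moves in at most $\zeta$ times as many instances as are already there. The total number moved in is thus at most $(1+\zeta)^{m'}-1\le2m'\zeta$ times the initial number. □

It follows by induction that an instance of rank at most $L$ at $u$ is kept and satisfies $\tilde k_u\le k_u$. Its used children have rank at most $L$, so $k_u^\circ(\mathbf y)\le k_u(\mathbf y)$. By Lemma 8, at most $2L$ instances have $k_u^\circ\le k_u(\mathbf y)$, so step 2 keeps it.

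### A.3 THE FACTORED CIRCUIT

Each grid has at most $G=O(m^3\log m)$ values. For each node $u$ and grid value $\theta$, create a boolean node accepting $\{\tilde k_u\le\theta\}$. This set has the form $\{k_u^\circ<\theta'\}$. At a min node, it is therefore a union of such sets for the children. At a sum node, it is a union of at most $G^2$ products of such sets. At a leaf, it has a constant-size formula.

For each triple, create a term for every choice of three grid values whose first coordinates sum to at most $\tau$. The circuit $\Gamma$ has size $O(mG^3)\le m^{11}$. The cost of a list entry is its true value at the corresponding node, found by direct evaluation. This gives item 2 and the time bound.

Apply Lemma 8 to each triple, with $\Theta$ the set of keys whose first coordinate is at most $\tau$. At most $|C|$ labelsets have true triple key in $\Theta$. Summing over the triples gives $O(m\cdot m'\zeta|C|)=O(|C|/m)$ exceptional models, which proves item 3. Every model outside $C$ is exceptional, so $\#\Gamma\le2|C|$.

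Finally, $C$ is an initial segment of the order at the root. By Lemma 7 and the end of Section A.2, its first $\min(|C|,L^2)$ elements satisfy $\Gamma$. □

## B PROOF OF PROPOSITION 3

Fix a small $\eta>0$. Constants in $O(\eta)$ are absolute, and $\tilde O$ hides powers of $\log M$. Put $q=\lceil1/\eta\rceil$ and $D=\lceil n^{1/q}\rceil\le2M^\eta$. By adding variables forced to zero, we may assume $n=D^q$. This changes $n$ and $M$ by constant factors.

Let $\mathbb F$ be a field of characteristic two whose size is a sufficiently large polynomial in $M$. Let $\mathbb E$ be its extension of degree $n+1$. Both can be constructed in polynomial time [Shoup, 1990]. "With high probability" means with failure probability at most $M^{-a}$, where $a$ can be made any constant by enlarging $\mathbb F$ and the logarithmic repetition counts. We use polynomially many such events.

A **character** is a function $\psi(\mathbf y)=\prod_i\psi_i^{y_i}$. It is random if the $\psi_i$ are independent uniform field elements. A **weighting** is a function obtained from an sDNNF on $\mathbf Y$ of size $O(M)$ by replacing conjunctions by products, disjunctions by linear combinations, and literals by multiples of their indicators.

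The trial computes linear summaries of weightings (B.1) and decodes them (B.2, B.3). It does so along a sweep of the variables (B.4), then verifies the result (B.5).

### B.1 SKETCHES

Take $\gamma$ from (T1), and set
$$B=2^{\lceil\gamma/\eta\rceil},\qquad g=\lceil2^B/(B+1)\rceil,\qquad p=M^3.$$
Let $s$ be the least multiple of $6$ with $B^{s/3}\ge p^\gamma$, and let $b=sgB$. Then $2^s=O(M^{9\eta})$, and $2^b$ is bounded by a polynomial in $M$ that depends only on $\eta$.

Partition $\{1,\dots,b\}$ into $s$ groups, each made of $g$ blocks of size $B$. For $d\ge b$, a set $S\subseteq\{1,\dots,d\}$ is **admissible** if every group has a block that meets $S$ in at most one element. A uniform set is admissible with probability at least $(1-1/e)^s\ge2^{-s}$.

**Lemma 9.** *Let $b\le d=O(\log M)$. Suppose an arithmetic circuit of size $\tilde O(M)$ computes $\sum_S\Phi_S\prod_{a\in S}t_a$ modulo $t_1^2,\dots,t_d^2$. In time $\tilde O(2^dM^{O(\eta)})$ one can compute:*

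*(a) all admissible coefficients $\Phi_S$, if the constants of the circuit lie in $\mathbb F$;*

*(b) any given $\mathbb F$-linear combination of these coefficients, if the constants lie in $\mathbb E$.*

*Proof.* Choose one block in each group, and set to zero the product of any two variables from the same chosen block. Every admissible monomial survives for at least one of the $g^s$ choices. Let $\mathcal R$ be the $\mathbb F$-algebra generated by the $d-sB$ other variables. We measure degree only in the chosen variables, so all degrees are at most $s$.

Write the value of a node as $u=u^-+u^+$, where $u^-$ collects the degrees at most $s/2$. At a product $u=vw$ we have $v^+w^+=0$, and hence
$$u^+=(v^-w^-)^++v^+w^-+v^-w^+.$$
Unrolling this linear recurrence expresses the high part of the root as
$$\sum_{u=vw}o_u\,(v^-w^-)^+.$$
The multipliers are computed from the root down. The root has $o=1$, a sum node passes $o_u$ to its children, and a product $u=vw$ passes $o_uw^-$ to $v$ and $o_uv^-$ to $w$. Only $o_u^-$ matters.

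Split the factors into homogeneous components. The sum becomes a sum of $\tilde O(M)$ products of three elements, each of degree at most $s/2$, with total degree at most $s$. Multiply the two of smallest degree. The high part is now $\sum_{j\le M'}U_jV_j$, where $M'=\tilde O(M)$ and every $U_j,V_j$ has degree at most $2s/3$.

All multiplications so far can be truncated at degree $2s/3$. Each then involves at most $2^sB^{2s/3}$ output monomials, with at most $2^s$ splittings each. Working over $\mathbb E$ costs a further factor $O(M^2)$. Since $B^{s/3}\ge M^3$, the total is $\tilde O(4^sB^s)$ operations in $\mathcal R$. This includes the low part of the root.

Group the monomials of $U_j$ and $V_j$ by the chosen blocks that they use. For each of at most $3^s$ pairs of disjoint block sets, the remaining sum is a matrix product $UV$. We can pad its dimensions to $B^i,p,B^{s-i}$ with $s/3\le i\le2s/3$. For (a), apply (T1), at a cost of $O(B^sp^\eta)$ operations per pair.

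For (b), assign each admissible set to one choice of blocks in which it survives. The low part is handled directly. Every $\mathbb F$-linear form on $\mathcal R$ can be written as $r\mapsto\lambda(zr)$, where $\lambda$ extracts the coefficient of the product of all variables and $z$ is obtained by complementing index sets. So we need $\lambda(\operatorname{tr}(Z^{\mathsf T}UV))$ for a known matrix $Z$ over $\mathcal R$. Expand the entries of $U$ in a basis of $\mathbb E$ over $\mathbb F$, which gives $(n+1)M'\le p$ columns. Then (T1) computes $Z^{\mathsf T}U$ with $O(B^sp^\eta)$ operations, and the trace takes $\tilde O(B^s)$ more.

By (T2), an operation in $\mathcal R$ costs $\tilde O(2^{d-sB})$. As $gB\le2\cdot2^B$, the total over all choices is $\tilde O(2^d8^sp^\eta)$. □

Identify $\mathbb F_2^d$ with the subsets of $\{1,\dots,d\}$. Given a prefix $\pi$, a character $\psi$ and an affine map $H:\mathbb F_2^n\to\mathbb F_2^d$, the **sketch** of a function $f$ is the family
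$$\sum_{\mathbf y\models\pi,\ H(\mathbf y)\supseteq S}f(\mathbf y)\psi(\mathbf y)\qquad(S\text{ admissible}).$$

Lemma 9 applies to the sketch of any weighting. In its circuit, replace the literals contradicting $\pi$ by zero. Replace the remaining indicators of $\neg Y_i$ by $1$, and those of $Y_i$ by $\psi_i\prod_a(1+t_a)^{H_{ai}}$, where $(H_{ai})$ is the linear part of $H$. Multiply the root by $\prod_{a\in H(0)}(1+t_a)$. By smoothness, decomposability and the identity $(1+t_a)^2=1$, the result is
$$\sum_{\mathbf y\models\pi}f(\mathbf y)\psi(\mathbf y)\prod_{a\in H(\mathbf y)}(1+t_a).$$
Its admissible coefficients form the sketch.

### B.2 TABLES

Let $P$ be a set of prefixes of equal length extending $\pi$, called **rows**. Let $\hat f$ be a function given by a list $W$ of descriptors with values. Assume that $f\cdot1_{\mathbf y\models\pi}-\hat f$ is supported on extensions of rows. For a linear map $H$ into $\mathbb F_2^{\log_2R}$ and a character $\psi$, define the **table**
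$$T(x,z)=\sum_{\mathbf y\models x,\ H(\mathbf y)=z}(f-\hat f)(\mathbf y)\,\psi(\mathbf y)\qquad(x\in P).$$

**Lemma 10.** *For every $c_1$ there is $c_2$, depending only on $c_1$ and $\eta$, with the following property. If $|P|\le M^{c_1}$ and $M^{c_2}\le R\le M^{O(1)}$, the table of a weighting can be computed in time*
$$\tilde O\big(M^{O(\eta)}((2^b+|P|)R+|W|)+LM^{c_2}\big).$$
*The algorithm first makes random choices depending only on $P$. They succeed with high probability, and failure is detected. It then applies a linear circuit over $\mathbb F$ to sketches of $f$ and values of $\hat f$. This circuit is correct for all functions satisfying the support assumption.*

*Proof.* Let $N$ be the least power of two with $N\ge\max(2^b,4|P|)$. Draw $O(2^s\log M)$ pairs $(h,\chi)$, where $h$ is a random affine map into $\mathbb F_2^{\log_2N}$ and $\chi$ is a random character. Both use only the variables fixed by the rows. Each pair gives the following linear forms on $\mathbb F^P$:
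$$v\mapsto\sum_{x\in P,\ h(x)\supseteq S}\chi(x)v(x)\qquad(S\text{ admissible}).\tag{1}$$

We claim that their common kernel is zero with high probability. Suppose that the kernel of the earlier pairs has dimension $k$. Choose a basis $v_1,\dots,v_k$ whose lexicographically largest nonzero positions $x_1,\dots,x_k$ are distinct. Call $j$ good if $h(x_j)$ is admissible and differs from every other $h(x_{j'})$. By pairwise independence, this has probability at least $2^{-s-1}$.

Apply the forms with $S=h(x_{j'})$ to the vectors $v_j$, for good $j,j'$. The determinant is a polynomial in the entries of $\chi$, of degree at most $nk$. Its largest possible monomial has exponent $\sum_{j\text{ good}}x_j$. The coefficient of this monomial is $\prod_{j\text{ good}}v_j(x_j)$ times the determinant of the inclusion matrix of the distinct sets $h(x_j)$. That matrix is unitriangular when the sets are ordered by size, so the polynomial is nonzero.

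With probability at least $1/2$ over $\chi$, the dimension therefore drops by at least the number of good indices. Its expectation shrinks by a factor $1-2^{-s-2}$ per pair, which proves the claim. Gaussian elimination either selects $|P|$ forms making an invertible matrix $A$ or detects failure.

For each pair, compute the sketch of $f$ with character $\chi\psi$ and map $(h,H)$. Here $2^d=NR$. Next subtract the contribution of $\hat f$. To do so, evaluate the character and the linear part of the map on all list entries. Their values on a descriptor then take $\tilde O(1)$ time. Accumulate the entries of $W$ by hash value and apply the transform of (T2).

Inverting that transform on the coordinates of $H$ gives the values of (1) on every column $T(\cdot,z)$. It remains to multiply $A^{-1}$ by a matrix with $R$ columns. Choose $\eta'$ with $N^{\eta'}\le M^\eta$, and take $c_2$ large enough for (T1) with this $\eta'$. The product then costs $\tilde O(NRM^\eta)$. Since $A^{-1}$ is fixed, the bilinear algorithm is a linear circuit. Enlarging $c_2$ covers the elimination and the work on the lists. □

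### B.3 CLOSING ROWS

We first build a vector $\mathbf f$ of $\tilde O(1)$ weightings from whose values descriptors can be read.

Turn the factors of $\Gamma$ into functions over $\mathbb F$ by putting independent random multipliers on the edges into disjunctions. A random combination of values that are not all zero vanishes with probability $1/|\mathbb F|$. Hence, with high probability, every factor is nonzero on each of its models. Give the terms distinct names in $\mathbb F$. Draw a character $\psi_0$, which with high probability is injective on each list and on the models of $\Gamma$.

For each $j\le\lceil\log_2M\rceil+1$, draw $O(\log M)$ samples of the terms at rate $2^{-j}$. For any model, some rate selects exactly one term containing it with constant probability. So, with high probability, every model is isolated in this way by some sample. Each sample contributes five coordinates to $\mathbf f$:

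- the sum of its terms;
- the same sum with each term multiplied by its name;
- for $i=1,2,3$, the same sum with the $i$-th factor multiplied by $\psi_0$ of its own instance.

These are weightings supported on the models of $\Gamma$. For an isolating sample, dividing the last four values by the first identifies the term and its three list entries. Thus $\mathbf f(\mathbf y)$ is nonzero for every model $\mathbf y$. In time $\tilde O(1)$ it yields $\tilde O(1)$ **candidate** descriptors, one of which describes $\mathbf y$.

The **mass** of a row is the number of models extending it. The procedure $\mathrm{CLOSE}(\pi,P,W,R)$ expects $W$ to list the models that extend $\pi$ but no row of $P$, together with their vectors $\mathbf f(\mathbf y)$. It proceeds as follows.

1. For $\rho=O(\log M)$ rounds, draw a linear map $H$ with $2R$ possible values and a character $\psi$. Compute the tables of $\mathbf f$ for the characters $1$ and $\psi$. Consider each cell $(x,z)$, with respective values $v$ and $v'$. If $v\ne0$ and a candidate $\mathbf y$ read from $v$ satisfies $v'=\psi(\mathbf y)v$, record one such candidate for row $x$, with its vector $v$ and its cell. Discard repeated records within a row using $\psi_0$.
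2. Compute one more table, for a fresh $\psi$. Close each row $x$ for which $\sum_zT(x,z)$ equals the sum of $v\,\psi(\mathbf y)$ over its records. Closing removes $x$ from $P$ and adds its records to $W$. Discard the records of the other rows.

By Schwartz–Zippel, with high probability step 1 accepts a candidate only when it is the sole model in its cell, and step 2 closes only fully recovered rows. In a row of mass at most $R$, each model is alone in its cell with probability at least $1/2$ per round. With high probability, CLOSE therefore preserves its precondition and closes every row of mass at most $R$. Its time obeys the bound of Lemma 10.

### B.4 THE SWEEP

Subtracting all known models after each variable would cost a factor $n$. Algorithm 2 reduces this factor to $\tilde O(D)$ by working on nested intervals of variables. Let $Q$ be the least power of two with $Q\ge n2^b$, and put
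$$\theta_j=K/Q^{q+1-j}\qquad(1\le j\le q+1).$$

**Algorithm 2** Advance by $D^j$ variables from a prefix

```
function SWEEP(π, j)
    if j = 0 then return ({π+0, π+1}, ∅)
    P ← {π}; W ← ∅
    repeat D times
        for x ∈ P do (P_x, W_x) ← SWEEP(x, j−1)
        P ← union of the P_x
        add all the W_x to W
        for R = θ_1, 2θ_1, 4θ_1, …, θ_j do CLOSE(π, P, W, R)
    return (P, W)
```

We run it at level $q$ on the empty prefix, and first analyze a run in which all the random steps succeed. The precondition of CLOSE holds by induction. Rows returned at level $j\ge1$ have mass greater than $\theta_j$. Rows of length $n$ have mass at most one, so they are all closed, and the final list contains every model.

Whenever CLOSE is invoked, one of two cases holds:

- Every row has mass greater than $\max(\theta_1,R/2)$.
- The level is $1$, $R=\theta_1$, and $P$ consists of the direct extensions either of $\pi$ or of rows of mass greater than $\theta_1$.

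Thus $|P|\le2K/\theta_1=2Q^q$. This bound determines $c_1$ in Lemma 10. We choose $c$ so that $K\ge M^c$ implies $\theta_1\ge M^{c_2}$.

Consider a call at level $j\ge1$ that returns $w$ models and $o$ rows. Any row that it holds either has a returned extension or has all its models in the returned list. At all times, therefore,
$$\sum_{x\in P}\min(\mathrm{mass}(x),\theta_j)\le w+o\theta_j.$$
In both cases above, this gives $|P|R\le2(w+(o+1)\theta_j)$. The call itself invokes CLOSE $\tilde O(D)$ times. Apart from the terms $LM^{c_2}$, these invocations cost
$$\tilde O\big(M^{O(\eta)}(w+o\theta_j+2^b\theta_j)\big).\tag{2}$$

We sum the three contributions to (2) over the calls at level $j$.

- A model is closed only once, so the values $w$ sum to at most $K$.
- By downward induction, the prefix of a call is empty or has mass greater than $\theta_{j+1}$. There are at most $K/\theta_{j+1}$ such prefixes of each length, hence at most $nK/\theta_{j+1}$ calls. The terms $2^b\theta_j$ sum to at most $K$.
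- A returned row either starts a later call at level $j$ or is closed at a higher level before being extended. Rows of the second kind have disjoint sets of models and mass greater than $\theta_j$. The terms $o\theta_j$ therefore sum to at most $2K$.

There are $q$ levels, each with at most $nQ^q$ calls. The sweep thus takes time
$$\tilde O(KM^{O(\eta)})+O(LM^{c_3}),\tag{3}$$
where $c_3$ depends only on $\eta$.

The trial reports failure if it exceeds (3) or the bound on $|P|$, if it collects more than $K$ descriptors, if Lemma 10 detects a failure, or if a row remains at the end.

### B.5 VERIFICATION

The error probability so far is only inverse polynomial, while Algorithm 1 may need exponentially many batches. Repeating the sweep $n$ times would be too slow. Instead, we test the recorded run with $\tilde O(D\sqrt n)$ linear forms.

**Lemma 11.** *In time $O(LM^{a})$, for an absolute constant $a$, one can either report failure or construct a family $\Psi$ of $\tilde O(\sqrt n)$ characters over $\mathbb F$ with the following property. For every model $\mathbf y$ and every list of at most $\rho$ models $\mathbf y_i\ne\mathbf y$, some $\psi\in\Psi$ satisfies*
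$$\psi(\mathbf y)\ne\sum_i\psi(\mathbf y_i).$$
*The construction succeeds with high probability.*

*Proof.* Sample a set $I$ of $O(\sqrt n\log M)$ variables. For each pair of factors, project both lists onto their common variables and group the projections by their values on $I$. Check that each projection is within Hamming distance $\sqrt n$ of the first one in its group, and report failure otherwise. With high probability the check passes, since $I$ meets each of the polynomially many difference sets of size greater than $\sqrt n$.

Suppose the check passes, and take two models that agree on $I$. The nine intersections of their factors partition the variables, so the models are at distance at most $18\sqrt n$.

Choose distinct $\alpha_1,\dots,\alpha_n\in\mathbb F$. For $\xi$ different from all of them, define the characters
$$\varphi_\xi(\mathbf y)=\prod_i(\xi+\alpha_i)^{y_i},\qquad\varphi'_\xi(\mathbf y)=\prod_{i\in I}(\xi+\alpha_i)^{y_i}.$$
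Two models that differ on $I$ have equal $\varphi'_\xi$ for at most $|I|$ values of $\xi$. Two distinct models that agree on $I$ have equal $\varphi_\xi$ for at most $18\sqrt n$ values, as is seen by cancelling common factors.

Take $\lceil\rho(|I|+18\sqrt n)\rceil+1$ values of $\xi$. Let $\Psi$ contain, for each of them, all monomials of degree at most $\rho$ in $\varphi_\xi,\varphi'_\xi$. Some $\xi$ separates $\mathbf y$ from every $\mathbf y_i$. A product of at most $\rho$ affine functions of $\varphi_\xi,\varphi'_\xi$ then vanishes on all the $\mathbf y_i$ and not on $\mathbf y$. One of its monomials has the required property. □

We now replay the recorded run on an arbitrary scalar function $f$, keeping all its rows, descriptors and random choices. For each record added to $W$, let its value $\hat f$ be the entry of its recorded cell in the table with character $1$. Later tables subtract these values. For $\psi\in\Psi$ and an invocation of CLOSE, recompute its last table with character $\psi$, and form the **check**
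$$\sum_{x\text{ closed in this invocation}}\Big(\sum_zT(x,z)-\sum_{\mathbf y\text{ recorded for }x}\hat f(\mathbf y)\psi(\mathbf y)\Big).$$

Add together the checks that share the character $\psi$, the level, the iteration number of the repeat loop, and the value $R$. Each sum is a linear form $\Lambda(f)$, and there are $\tilde O(D\sqrt n)$ of them.

If the run was correct and $f$ is supported on the models of $\Gamma$, induction along the run gives $\hat f=f$ on every record. All the forms then vanish.

Conversely, consider any run that did not report failure, and suppose its list misses a model $\mathbf y$. Let $f=1_{\mathbf y}$. Exactly one invocation closes a row that $\mathbf y$ extends. Say that it belongs to a call at level $j$.

Before this invocation, every table is either zero or supported on the still open row of $\mathbf y$. Hence all earlier values $\hat f$ and all earlier checks are zero. Calls that start later have prefixes that $\mathbf y$ does not extend, so their sketches and checks are zero too. In the invocation itself, each round has a single nonzero cell. Its check is therefore $\psi(\mathbf y)-\sum_i\psi(\mathbf y_i)$ for at most $\rho$ recorded models $\mathbf y_i\ne\mathbf y$. A form at level $j$ contains at most one check from each call at that level. By Lemma 11, some form has $\Lambda(1_{\mathbf y})\ne0$.

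To detect this, build a weighting $f_0$ of $\Gamma$ with fresh random multipliers from $\mathbb E$, and draw a random character $\psi^*$ over $\mathbb E$. Evaluate every form on the weighting $f=f_0\psi^*$. Return the list if all the values are zero, and report failure otherwise. We have
$$\Lambda(f)=\sum_{\mathbf y}\Lambda(1_{\mathbf y})f_0(\mathbf y)\psi^*(\mathbf y).$$
For a fixed missing model, $f_0(\mathbf y)\ne0$ except with probability $O(M)/|\mathbb E|$. One of these expressions is then a nonzero polynomial of degree at most $n$ in the entries of $\psi^*$. An incomplete list is thus returned with probability $O(M)/|\mathbb E|\le2^{-4n}$. A correct run passes whenever Lemma 11 succeeds, so the trial reports failure with probability at most $1/2$.

It remains to bound the time. By Lemma 10, each form is computed from sketch entries by a linear circuit over $\mathbb F$ whose size is bounded by (3). We extract its coefficients with (T4). We then evaluate the contribution of each sketch with Lemma 9(b), so no table over $\mathbb E$ is ever written down. Over all the forms, the time is
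$$\tilde O(K\sqrt n\,M^{O(\eta)})+O(LM^c),$$
after enlarging $c$. Since $2\sqrt n\,X\le n+X^2$ for every $X$, a small enough $\eta$ makes this $O(K(n+M^{\delta'})+LM^c)$. □
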